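# EXACT CONDITIONS FOR THE CONSISTENCY OF THE MULTIRESOLUTION DENSITY ESTIMATOR WITH A LEVEL SELECTED BY PENALIZED LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the frequency count estimator of a density on $\mathbb R^q$ built on the cubic box spline, when its resolution level $j$ is selected from the sample. The level maximizes the log-likelihood minus $\lambda_n$ times the number of non-zero coefficients, subject to $2^{qj}\le M_n$, where $\lambda_n>0$ and $M_n\to\infty$ are non-random. We prove that the estimator is consistent for every density, in probability at almost every point or almost surely in $L^1$, if and only if
$$\lambda_n=O\big(\min(n,M_n)^{1/\lambda_n}\big)\qquad\text{and}\qquad M_n=o\big(ne^{(1-\eta)\lambda_n}\big)\ \text{ for some }\eta\in(0,1).$$
For $M_n=n$ and $\lambda_n=c\log n/\log\log n$ this means $c\le1$, and the pointwise convergence is then almost sure. The Bayesian Information Criterion lies beyond this threshold. If $M_n\le n^a$ with $a<3/2$, it is strongly consistent whenever $P(|X|>t)=o(1/\log t)$, and $o$ cannot be replaced by $O$. If $M_n\ge n^a$ with $a>3/2$, it is inconsistent for every density.

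**Keywords:** Multiresolution Analysis, Density Estimation, Cubic Box Spline, Information Criteria, Universal Consistency.

## 1. INTRODUCTION

The behaviour of a nonparametric density estimator depends on a smoothing parameter which, in practice, is chosen from the data. García-Fernández and Palacios-González (2022) estimate a multivariate density by a mixture of cubic box splines whose weights are cell frequencies. Their Theorem 4.2, stated for densities with finite second moments, gives convergence in probability at almost every point. It is an iterated limit: the sample size grows at a fixed resolution level, and the level grows afterwards. To select the level they propose the Bayesian Information Criterion (BIC; Schwarz, 1978), with the number of non-zero coefficients as the dimension. Their theorem does not cover the estimator obtained in this way.

Consistency of spline estimators with non-random levels is classical (see for instance Ciesielski, 1991). For kernel estimators and histograms, a random smoothing parameter gives $L^1$ consistency if it is neither too large nor too small (Devroye and Györfi, 1985; Lugosi and Nobel, 1996). Minimum distance rules that work for every density are also known (Devroye and Lugosi, 1996, 2004).

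Rules based on the likelihood are more delicate, because they are sensitive to the tails. Chow et al. (1983) proved the consistency of likelihood cross-validation for bounded densities with compact support. Schuster and Gregory (1981) showed that it can fail already for exponential tails, and Broniatowski et al. (1989) related its consistency to the stability of the extreme order statistics. Hall (1990) studied Akaike's criterion for univariate histograms under Kullback–Leibler loss. The penalized likelihood rule of Birgé and Rozenholc (2006) concerns histograms on a compact interval. These are the works closest to ours. To our knowledge, no earlier result determines which likelihood penalties give consistency for all densities on $\mathbb R^q$.

The contributions of this paper are: (i) to replace the iterated limit by a single limit for the estimator with a selected level; (ii) to characterize the penalties and search ranges for which this limit holds for every density, with no moment, support or smoothness condition; and (iii) to find a sharp tail condition and the critical search range for the BIC. The new step is a growth inequality for the number of occupied cells, together with a construction that shows it cannot be improved. They produce a threshold at $\log n/\log\log n$, slightly below the order of the BIC penalty.

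Section 2 defines the estimator and the selection rule. Section 3 contains the main theorem, section 4 treats the BIC and section 5 concludes. The proofs are in the appendix.

## 2. THE MULTIRESOLUTION ESTIMATOR AND THE SELECTION OF ITS LEVEL

Let $\theta$ be the centred cubic box spline and $\Theta(x)=\prod_{i=1}^q\theta(x_i)$. The function $\Theta$ is a Lipschitz density bounded by 1. It is positive on $(-2,2)^q$ and zero elsewhere, its integer translates add up to 1, and $\Theta\ge c_0=(23/48)^q$ on $[-1/2,1/2]^q$. For $j\in\mathbb Z$ and $k\in\mathbb Z^q$ let
$$\Lambda_{j,k}(x)=2^{qj}\Theta(2^jx-k),\qquad D^j_k=\prod_{i=1}^q\Big(\frac{k_i-1/2}{2^j},\frac{k_i+1/2}{2^j}\Big].$$
We call the sets $D_k^j$ the *cells* of level $j$. Throughout, $X,X_1,X_2,\dots$ are independent with density $f$, and $\delta=q\log2$. The Lebesgue measure of a set $G$ is $|G|$.

### 2.1 DEFINITION

Let $n_k$ be the number of the points $X_1,\dots,X_n$ that lie in $D^j_k$. The frequency count estimator and its log-likelihood are
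$$\hat f_{n,j}=\sum_k\frac{n_k}{n}\Lambda_{j,k},\qquad \ell_j=\sum_{t=1}^n\log\hat f_{n,j}(X_t).$$
The number of non-zero coefficients, that is, of occupied cells, is denoted by $p_j$.

Note that
$$\hat f_{n,j}\le2^{qj},\qquad \hat f_{n,j}(X_t)\ge c_0\frac{2^{qj}}n,\qquad \big|\{\hat f_{n,j}>0\}\big|\le4^q\,n\,2^{-qj}.\tag{1}$$

Given a penalty $\lambda_n>0$, consider the information criterion
$$IC(j)=-\ell_j+\lambda_np_j .$$
The BIC is $2\,IC(j)$ with $\lambda_n=\frac12\log n$. From (1) and $p_j\le n$ we obtain
$$-nj\delta\ \le\ IC(j)\ \le\ n\big(\lambda_n-\log(c_02^{qj}/n)\big).\tag{2}$$
Hence, for every sample, $IC(j)\to-\infty$ as $j\to\infty$. No criterion of this form has a minimum over all levels, so the search must be bounded from above.

### 2.2 DEFINITION

Let $\lambda_n>0$ and $M_n\to\infty$ be non-random, and put $m_n=\min(n,M_n)$. A level $j\in\mathbb Z$ is *admissible* if $2^{qj}\le M_n$. The *selected level* $\hat\jmath$ is the smallest minimizer of $IC$ among the admissible levels, which exists by (2). The resulting estimator is
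$$\hat f_n=\hat f_{n,\hat\jmath}.$$

## 3. CONSISTENCY FOR EVERY DENSITY

### 3.1 THEOREM

*The following statements are equivalent.*

*(i) For every density $f$, $\hat f_n(x)\to f(x)$ in probability for almost all $x$.*

*(ii) For every density $f$, $\|\hat f_n-f\|_1\to0$ almost surely.*

*(iii) Both of the following conditions hold:*
$$\lambda_n=O\big(m_n^{1/\lambda_n}\big),\tag{3}$$
$$M_n=o\big(n\,e^{(1-\eta)\lambda_n}\big)\quad\text{for some }\eta\in(0,1).\tag{4}$$

*If (iii) fails, there is a bounded density for which both kinds of convergence fail. If (iii) holds and in addition*
$$\frac{\sqrt{\lambda_n}+n/M_n}{\log\log n}\to\infty,\tag{5}$$
*then, for every density $f$, $\hat f_n(x)\to f(x)$ almost surely at each Lebesgue point $x$ of $f$.*

Proof. See B.5 in appendix B for sufficiency and C.3 in appendix C for necessity.

Condition (4) prevents the selected level from being too fine, and condition (3) prevents it from being too coarse. The form of (3) has the following informal explanation. An isolated observation costs $\lambda_n$ once, but it gains about $\delta$ in log-likelihood at every further level. A coarse level can therefore win only if the proportion of occupied cells per observation starts at order $1/\lambda_n$ and is multiplied by about $e^{\delta/\lambda_n}$ at each level. After $(\log m_n)/\delta$ levels it has reached the order $m_n^{1/\lambda_n}/\lambda_n$. For a fixed density this proportion must tend to zero, although it can do so arbitrarily slowly.

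### 3.2 COROLLARY

*For the following criteria, with $c>0$, statements (i) and (ii) hold exactly in the cases shown.*

| Criterion | $\lambda_n$ | $M_n$ | Consistent for every density |
|---|---|---|---|
| Akaike (1974) | $1$ | any | if and only if $M_n=o(n)$ |
| Hannan and Quinn (1979) | $c\log\log n$ | $n$ | always |
| Critical order | $c\log n/\log\log n$ | $n$ | if and only if $c\le1$ |
| BIC | $\frac12\log n$ | any | never |

*In the third row with $c\le1$, the convergence is almost sure at each Lebesgue point.*

Proof. We check (3), (4) and (5). In the first row (3) is trivial and (4) reads $M_n=o(n)$. In the second and third rows (4) holds because $\lambda_n\to\infty$. In the second, $n^{1/\lambda_n}$ exceeds every power of $\log n$. In the third, $n^{1/\lambda_n}=(\log n)^{1/c}$ and (5) holds. In the fourth, $m_n^{1/\lambda_n}\le e^2$. ∎

## 4. THE BAYESIAN INFORMATION CRITERION

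The BIC is not consistent for every density. With a suitable search range, however, it fails only for extremely heavy tails.

### 4.1 THEOREM

*Let $\lambda_n=\frac12\log n$ and $M_n\to\infty$.*

*(a) Suppose that $M_n\le n^a$ for some $a<3/2$ and that $P(|X|>t)=o(1/\log t)$ as $t\to\infty$. Then $\hat f_n\to f$ almost surely, in $L^1$ and at each Lebesgue point of $f$.*

*(b) Whatever the sequence $M_n$, there is a bounded density with $P(|X|>t)=O(1/\log t)$ for which $\|\hat f_n-f\|_1$ does not tend to zero in probability. For this density, convergence in probability at almost every point also fails.*

*(c) If $M_n\ge n^a$ for some $a>3/2$, then $\|\hat f_n-f\|_1\to2$ almost surely for every density.*

Proof. See appendix D.

The tail condition in (a) holds whenever $E\log(1+|X|)<\infty$. In particular, it holds for all the densities with finite second moments considered by García-Fernández and Palacios-González (2022).

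## 5. CONCLUSIONS

We have determined all the non-random penalties and upper search bounds for which the multiresolution estimator is consistent for every density. The BIC misses the admissible range by a factor of order $\log\log n$. Minimizing
$$-2\ell_j+2p_j\,\frac{\log n}{\log\log n}\qquad\text{over }2^{qj}\le n$$
gives almost sure convergence, in $L^1$ and almost everywhere, for every density. The constant 2 in this penalty cannot be increased. The estimator and its frequency count algorithm need no modification.

The characterization is exact for pointwise convergence in probability and for almost sure convergence in $L^1$. For almost sure pointwise convergence it is exact among the sequences that satisfy (5). We do not decide that mode of convergence when (iii) holds and (5) fails, and we do not study rates.

## APPENDIX

The letter $C$ denotes constants that depend only on $q$, unless stated otherwise. We use two standard inequalities.

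*Bounded differences* (McDiarmid, 1989). If $Z$ is a function of $n$ independent variables, and changing one of them changes $Z$ by at most $b$, then $P(|Z-EZ|\ge s)\le2\exp(-2s^2/(nb^2))$.

*Maximal Bernstein inequality* (Freedman, 1975). If $Y_t$ are independent and centred, with $|Y_t|\le b$ and variance at most $\sigma^2$, then
$$P\Big(\max_{n\le N}\Big|\sum_{t\le n}Y_t\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2N\sigma^2+2bs/3}\Big).$$

## A. COMPARISON WITH THE DYADIC HISTOGRAM

The cells of different levels are not nested, so we also use the nested partitions $\mathcal Q_j$ into the dyadic *cubes* $\prod_i(k_i2^{-j},(k_i+1)2^{-j}]$. Each cell of level $j$ is a union of $2^q$ cubes of $\mathcal Q_{j+1}$. Let $h_j$ be the histogram on $\mathcal Q_j$, let $r_j$ be its number of occupied cubes, and let $H_j=\sum_t\log h_j(X_t)$. Then $r_j$ is non-decreasing in $j$ and
$$2^{-q}r_{j+1}\le p_j\le r_{j+1}.\tag{A.1}$$

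For $g\in L^1$, let $\Pi_jg$ be the function that equals the mean of $g$ on each cube of $\mathcal Q_j$, and put
$$S_jg=\sum_k\Big(\int_{D_k^j}g\Big)\Lambda_{j,k},\qquad \omega_j(g)=\sum_{Q\in\mathcal Q_{j+1}}|Q|\sup_Q|S_jg-\Pi_{j+1}g|.$$
Thus $\hat f_{n,j}=S_jh_{j+1}$ and $E\hat f_{n,j}=S_jf$.

Since $\sum_Q|Q|\sup_Q\Lambda_{j,k}\le4^q$, the seminorm $\omega_j$ satisfies $\omega_j(g)\le(4^q+1)\|g\|_1$. If $g$ is continuous with compact support, then $\omega_j(g)\to0$ as $j\to\infty$, because the translates of $\Theta$ add up to 1. By approximation, $\omega_j(g)\to0$ for every $g\in L^1$.

### A.1 LEMMA

*There is a constant $C_0$, depending only on $q$, such that for every sample and all levels $i\le j$,*
$$\max\{0,\ \delta(2r_j-r_{j+1})\}\le H_{j+1}-H_j\le n\delta,\tag{A.2}$$
$$|\ell_j-H_{j+1}|\le Cn\,\omega_j(h_{j+1})\le C_0n,\tag{A.3}$$
$$\ell_j-\ell_i\le n\big(2C_0+\delta(j-i)\big).\tag{A.4}$$

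Proof. Consider a cube of $\mathcal Q_j$ with $N\ge1$ points, whose $2^q$ children contain $N_1,\dots,N_{2^q}$ points. Its contribution to $H_{j+1}-H_j$ is
$$N\delta+\sum_lN_l\log(N_l/N)\in[0,N\delta].$$
This equals $N\delta\ge\delta$ if only one child is occupied. At most $r_{j+1}-r_j$ cubes have more than one occupied child, and (A.2) follows.

Let $R_t=\hat f_{n,j}(X_t)/h_{j+1}(X_t)$. The cell of $X_t$ contains its cube in $\mathcal Q_{j+1}$, so $R_t\ge c_02^{-q}$ and hence $|\log R_t|\le C|R_t-1|$. On a cube $Q$ with $N$ points, $h_{j+1}=N/(n|Q|)$. Summing over the cubes gives $\sum_t|R_t-1|\le n\,\omega_j(h_{j+1})$, which proves (A.3). Inequality (A.4) follows from (A.2) and (A.3). ∎

### A.2 LEMMA

*For every density and every level,*
$$Ep_j\ge n\int\frac{f}{1+n2^{-qj}f},\qquad EH_j\le n\int f\log\Big(\Pi_jf+\frac{2^{qj}}n\Big).\tag{A.5}$$
*For all $n$ beyond an absolute constant, each of $p_j$, $r_j$, $H_j$ and $n\|h_j-\Pi_jf\|_1$ differs from its mean by more than $n^{2/3}$ with probability at most $2\exp(-n^{1/4})$.*

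Proof. A cell of probability $c$ is occupied with probability $1-(1-c)^n\ge nc/(1+nc)$. The function $v\mapsto v/(1+n2^{-qj}v)$ is concave, so Jensen's inequality on each cell gives the first bound. The second follows from Jensen's inequality and
$$E[h_j(X_1)\mid X_1]\le\Pi_jf(X_1)+2^{qj}/n.$$

Moving one observation changes the four quantities by at most $1$, $1$, $1+\log n$ and $2$, respectively. For $H_j$ this holds because it equals $\sum_QN_Q\log N_Q$ plus a constant, where $N_Q$ is the count of $Q$. The bounded differences inequality completes the proof. ∎

In particular, almost surely for all large $n$, these deviations are at most $n^{2/3}$ simultaneously over any non-random set of $O(\log n)$ levels.

### A.3 LEMMA

*For every density and every $\varepsilon>0$ there are $j_\varepsilon\ge0$ and $A_\varepsilon\ge1$ with the following property. Almost surely, for all large $n$ and all $j\ge j_\varepsilon$ with $2^{qj}\le n/A_\varepsilon$, the four quantities*
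$$\|h_{j+1}-f\|_1,\qquad\|\hat f_{n,j}-f\|_1,\qquad r_{j+1}/n,\qquad|\ell_j-H_{j+1}|/n$$
*are at most $\varepsilon$.*

Proof. Take $G=(-R,R]^q$, with $R$ an integer, such that $P(X\notin G)\le\varepsilon'$. For $j\ge0$, the set $G$ is a union of $|G|2^{q(j+1)}$ cubes of $\mathcal Q_{j+1}$. Counting these cubes and using the Cauchy–Schwarz inequality,
$$Er_{j+1}\le|G|2^{q(j+1)}+n\varepsilon',\qquad E\|h_{j+1}-\Pi_{j+1}f\|_1\le\big(|G|2^{q(j+1)}/n\big)^{1/2}+2\varepsilon'.$$
Also $\|\Pi_{j+1}f-f\|_1\to0$ as $j\to\infty$. By Lemma A.2, the first and third quantities can therefore be made uniformly as small as we wish. The other two are controlled by (A.3) and
$$\|\hat f_{n,j}-h_{j+1}\|_1\le\omega_j(h_{j+1})\le\omega_j(f)+(4^q+1)\|h_{j+1}-f\|_1.\qquad∎$$

### A.4 LEMMA

*For every density and every level $j_0$ there is $\gamma>0$ with the following property. For each sufficiently large fixed $j_1$, almost surely for all large $n$ and all $j\le j_0$,*
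$$\|\hat f_{n,j}-f\|_1\ge\gamma,\qquad H_{j_1}-\ell_j\ge2\gamma n.$$

Proof. We first show that $S_jf\ne f$ in $L^1$. Otherwise, the cell probabilities $c_k$ would satisfy $c_k=\sum_la_lc_{k-l}$, where $a_l=\int_{D_l^0}\Theta$ is a probability vector with $a_{e_1}>0$ and $e_1=(1,0,\dots,0)$. If the maximum of $c_k$ is attained at $k$, it is then attained at $k-e_1,k-2e_1,\dots$. This contradicts $\sum_kc_k=1$.

For fixed $j$ we have $\|\hat f_{n,j}-S_jf\|_1\le\sum_k|n_k/n-c_k|\to0$ almost surely. For all sufficiently negative $j$, (1) gives $\|\hat f_{n,j}-f\|_1\ge\int(f-2^{qj})_+\ge1/2$. Hence there is a non-random $d\in(0,1)$ such that, almost surely for all large $n$, $\|\hat f_{n,j}-f\|_1\ge d$ for all $j\le j_0$.

Let $j_1>j_0$ and let $g$ equal $\sup_Q\hat f_{n,j}$ on each $Q\in\mathcal Q_{j_1}$. Since $\Theta$ is Lipschitz with compact support, $\|g-\hat f_{n,j}\|_1\le C2^{j_0-j_1}$. Write $h=h_{j_1}$. Almost surely $\|h-f\|_1\to\|\Pi_{j_1}f-f\|_1$. So, if $j_1$ is large, we eventually have
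$$\|h-g\|_1\ge d/2,\qquad\int g\le1+d^2/100.$$
Now use $u\log(u/v)\ge(\sqrt u-\sqrt v)^2+u-v$ and the Cauchy–Schwarz inequality:
$$\frac{H_{j_1}-\ell_j}n\ge\int h\log\frac hg\ge\frac{\|h-g\|_1^2}{2(1+\int g)}+1-\int g\ge\frac{d^2}{24}-\frac{d^2}{100}\ge\frac{d^2}{40}.$$
The lemma holds with $\gamma=d^2/80$. ∎

## B. SUFFICIENCY OF THE CONDITIONS

### B.1 PROPOSITION

*We have $\hat\jmath\to\infty$ almost surely under either of the following hypotheses:*

*(a) condition (3) holds;*

*(b) $\lambda_np_j/n\to0$ almost surely for each fixed $j$.*

Proof. Write $\lambda=\lambda_n$. Fix $j_0$ and take $\gamma$ from Lemma A.4. Let $0<\varepsilon\le\gamma$, and fix $j_1\ge j_\varepsilon$ large enough for that lemma. Let $J$ be the largest level with $2^{qJ}\le m_n/A_\varepsilon$, so that $J\to\infty$.

Suppose that $\hat\jmath\le j_0$ for some large $n$. The levels $j_1\le j\le J$ are admissible. For them, the minimality of $IC(\hat\jmath)$ and Lemmas A.3 and A.4 give
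$$\lambda p_j\ge\ell_j-\ell_{\hat\jmath}\ge H_{j+1}-H_{j_1}+\gamma n.\tag{B.1}$$
For $j=j_1$ this implies $\lambda p_{j_1}\ge\gamma n$, which settles case (b).

In case (a), let $K=\sup_n\lambda_nm_n^{-1/\lambda_n}$ and choose $\varepsilon<\gamma/K$. Summing (A.2),
$$H_{j+1}-H_{j_1}\ge\delta\sum_{i=j_1}^jr_i-\delta r_{j+1}.$$
Together with (A.1) and (B.1), this gives the growth inequality
$$(\lambda+\delta)\,r_{j+1}\ \ge\ u_j:=\gamma n+\delta\sum_{i=j_1}^jr_i\qquad(j_1\le j\le J).$$
Therefore
$$u_{j+1}=u_j+\delta r_{j+1}\ge u_j\Big(1+\frac\delta{\lambda+\delta}\Big)\ge u_j\exp\frac\delta{\lambda+2\delta}.$$
We have $\delta(J-j_1)\ge\log m_n-b$, where $b=\log A_\varepsilon+(j_1+1)\delta$ does not depend on $n$. Since $r_{J+1}\le\varepsilon n$ by Lemma A.3,
$$\varepsilon\ \ge\ \frac{\gamma}{\lambda+\delta}\exp\frac{\log m_n-b}{\lambda+2\delta}.\tag{B.2}$$

Along a subsequence on which $\lambda_n$ is bounded, the right side of (B.2) tends to infinity. Along one on which $\lambda_n\to\infty$, the inequality $\log m_n\ge\lambda_n\log(\lambda_n/K)$ shows that its lower limit is at least $\gamma/K>\varepsilon$. So (B.2) holds for only finitely many $n$, and $\hat\jmath>j_0$ eventually. ∎

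### B.2 PROPOSITION

*If (4) holds and $\lambda_n=O(\log n)$, then $2^{q\hat\jmath}/n\to0$ almost surely for every density.*

Proof. Let $\Psi(a)=\int f/(1+af)$. This function is continuous and positive on $[0,\infty)$, and $\Psi(0)=1$. There are $O(\log n)$ admissible levels $j\ge0$. By Lemma A.2, almost surely for all large $n$, they all satisfy
$$p_j\ge n\Psi(n2^{-qj})-n^{2/3}.$$
Fix a sample sequence with this property for which Lemma A.3 holds for all rational $\varepsilon$.

Suppose that $a_n=n2^{-q\hat\jmath}\to a<\infty$ along a subsequence. Then $M_n/n$ is bounded away from zero along it, so (4) forces $\lambda_n\to\infty$ there. Put $A=\max(A_\varepsilon,a+1)$ and let $j$ be the largest level with $2^{qj}\le n/A$. For large $n$ in the subsequence, $j\le\hat\jmath$ and $p_j\le\varepsilon n$. By minimality and (A.4),
$$\lambda_n(p_{\hat\jmath}-p_j)\le\ell_{\hat\jmath}-\ell_j\le n\big(2C_0+\delta+\log(A/a_n)\big).$$
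Dividing by $n\lambda_n$ and passing to the limit,
$$\Psi(a)-\varepsilon\le\limsup\frac{\log(1/a_n)}{\lambda_n}.$$
If $a>0$, the right side is zero. If $a=0$, it is at most $1-\eta$, by (4) and $1/a_n\le M_n/n$. In both cases a small $\varepsilon$ gives a contradiction. ∎

### B.3 PROPOSITION

*Suppose that $\lambda_n=O(\log n)$ and that, almost surely, $\hat\jmath\to\infty$ and $2^{q\hat\jmath}/n\to0$. Then $2^{q\hat\jmath}=O(n/\sqrt{\lambda_n})$ almost surely.*

Proof. In this proof the constants may depend on $f$. We may assume $\lambda_n\ge1$. Put $j=\hat\jmath$ and $b=\lceil\sqrt{\lambda_n}\rceil$.

Say that a level $i<j$ *cuts* $D_k^j$ if this cell is not contained in a single cell of level $i$. This happens only if some coordinate of $k$ is an odd multiple of $2^{j-i-1}$. So each cell is cut by at most $q$ levels. Among the $b$ levels $j-2b\le i<j-b$ we can therefore choose one that cuts at most $qn/b$ occupied cells of level $j$.

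Fix a bounded set $G$ with $P(X\in G)\ge1/2$, and let $p^G$ be the number of occupied cells of level $j$ that meet $G$. We count the occupied cells of level $i$ according to the observations they contain.

- Observations whose level $j$ cell meets $G$ lie in a fixed bounded set. They occupy at most $C(2^{qi}+1)\le Cn/b$ cells, because $2^{qi}\le n2^{-b}$.
- Other observations whose level $j$ cell is not cut occupy at most $p_j-p^G$ cells.
- Observations whose level $j$ cell is cut occupy at most $2^qqn/b$ cells.

Hence $p^G\le p_j-p_i+Cn/b$. By minimality and (A.4),
$$p_j-p_i\le\frac{n(2C_0+2b\delta)}{\lambda_n}\le\frac{Cn}b,$$
so $p^G\le Cn/b$.

On the other hand, $\|h_{j+1}-f\|_1\le1/4$ eventually, by Lemma A.3. The set $G\cap\{h_{j+1}>0\}$ then has probability at least $1/4$ under $f$. By absolute continuity, its Lebesgue measure is at least a constant $c>0$. It is covered by the $p^G$ cells, so $c\,2^{qj}\le p^G\le Cn/b$. ∎

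The next lemma is of a standard type (compare Devroye and Györfi, 1985).

### B.4 LEMMA

*Suppose that, almost surely, $\hat\jmath\to\infty$ and $2^{q\hat\jmath}/n\to0$. Then $\|\hat f_n-f\|_1\to0$ almost surely, and $\hat f_n(x)\to f(x)$ in probability at each Lebesgue point $x$. The latter convergence is almost sure if also $2^{q\hat\jmath}\log\log n/n\to0$ almost surely.*

Proof. The first assertion follows from Lemma A.3.

Let $x$ be a Lebesgue point. The number $S_jf(x)$ is a convex combination of means of $f$ over cells of level $j$, all within distance $3\cdot2^{-j}$ of $x$ in the maximum norm. Hence $S_jf(x)\to f(x)$, and $F=\sup_{j\ge0}S_jf(x)$ is finite.

The estimator $\hat f_{n,j}(x)$ is an average of $n$ independent variables with values in $[0,2^{qj}]$ and mean $S_jf(x)$. For $j\ge0$, each of them has variance at most $F2^{qj}$. Chebyshev's inequality and a geometric sum give
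$$P\Big(|\hat f_{n,j}(x)-S_jf(x)|>\varepsilon\ \text{ for some }j\ge0\text{ with }2^{qj}\le n/A\Big)\le\frac{2F}{A\varepsilon^2}.$$
Since $A$ is arbitrary, convergence in probability follows.

By the maximal Bernstein inequality, there is $c=c(\varepsilon,F)>0$ such that
$$P\Big(\max_{2^\nu\le n<2^{\nu+1}}|\hat f_{n,j}(x)-S_jf(x)|>\varepsilon\Big)\le2\exp(-c\,2^{\nu-qj}).$$
The sum of these bounds over the levels $j\ge0$ with $2^{qj}\le c\,2^\nu/(3\log\nu)$ is $O(\nu^{-2})$. Under the last hypothesis, $\hat\jmath$ is eventually one of these levels. The Borel–Cantelli lemma completes the proof. ∎

### B.5 PROOF OF SUFFICIENCY IN THEOREM 3.1

Assume (iii). If $\lambda_n>\log n$, then $m_n^{1/\lambda_n}\le e$, so (3) implies $\lambda_n=O(\log n)$. Propositions B.1 and B.2 and Lemma B.4 give (i) and (ii).

By Proposition B.3 and admissibility, $n2^{-q\hat\jmath}$ is almost surely bounded below by a positive multiple of $\sqrt{\lambda_n}+n/M_n$. Under (5), the last part of Lemma B.4 therefore applies. ∎

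## C. NECESSITY OF THE CONDITIONS

Both constructions add small masses that are tuned to a sparse sequence of sample sizes. This device is familiar from the slow convergence theorems of Devroye and Györfi (1985).

Put $B=2\cdot4^q$. By (1), and because $\|\hat f_{n,j}-f\|_1=2\int(f-\hat f_{n,j})_+$,
$$f\le v\ \text{ and }\ 2^{qj}>Bvn\quad\Longrightarrow\quad\|\hat f_{n,j}-f\|_1\ge1.\tag{C.1}$$

### C.1 PROPOSITION

*If (3) fails, there is a density $f\le1$ for which $\|\hat f_n-f\|_1$ does not tend to zero in probability.*

Proof. Let $n\to\infty$ along a subsequence on which $\lambda_nm_n^{-1/\lambda_n}\to\infty$. Put
$$m=m_n,\qquad\lambda=\min(\lambda_n,\log n),\qquad\mu=\lambda-\sqrt\lambda.$$
We still have $\lambda m^{-1/\lambda}\to\infty$. In particular $\lambda\to\infty$, and $\log m\le\lambda\log\lambda$ eventually.

*Step 1. The masses.* Let $\Gamma=4C_0+4$, and let $T$ be the largest level with $2^{qT}\le\min(m,n/\lambda^3)$. Then $T\to\infty$. For $4\le i\le T$ define
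$$W_i=\frac\Gamma\mu\Big(1+\frac\delta\mu\Big)^{i-4},\qquad w_4=W_4,\qquad w_i=W_i-W_{i-1}=\frac\delta\mu W_{i-1}\quad(i>4).$$
Since $(1/\mu-1/\lambda)\log m\le\sqrt\lambda\,(\log\lambda)/\mu\to0$, the total mass satisfies
$$W_T\le\frac\Gamma\mu\,m^{1/\mu}=O\big(m^{1/\lambda}/\lambda\big)\to0.\tag{C.2}$$

Let $g_0\le1$ be a fixed density that is constant on the cubes of $\mathcal Q_0$, vanishes outside $V$ of them, and exceeds $1/2$ on $(0,1]^q$. We form a new density $g$ by removing the mass $W_T$ uniformly from $(0,1]^q$. For each $i$, we spread the mass $w_i$ uniformly over
$$V_i=\lceil nw_i2^{-qi}\rceil$$
unused cubes of $\mathcal Q_0$.

For large $n$ we have $nw_i2^{-qi}\ge\lambda^3w_i\ge1$. So, on the $i$-th group of cubes,
$$\frac{2^{qi}}{2n}\le g\le\frac{2^{qi}}n.$$
Also $g\le1$ everywhere and $g>1/2$ on $(0,1]^q$.

We claim that, for samples from $g$, with probability tending to one,
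$$IC(j)>IC(-1)\quad\text{for all }j\ge8\text{ with }2^{qj}\le Bm.\tag{C.3}$$
Fix such a level and put $j'=\min(j,T)$. Note that $\delta(j-j')\le3\log\lambda+C$. All the estimates below are uniform in $j$.

*Step 2. The penalty.* By (A.5) and $1/(1+u)\ge1-u$,
$$\frac{Ep_j}n\ge\frac{2^{qj}}{2(B+1)n}+\sum_{i=4}^{j'}w_i\big(1-2^{-q(j-i)}\big)\ge\frac{2^{qj}}{2(B+1)n}+W_{j'}-\frac{W_4}{16}-\frac{2\delta}\mu W_{j'},$$
where the first term comes from $(0,1]^q$. Moreover $\sum_iw_i2^{-qi}=2^{-4q}W_4(1+O(1/\mu))$, so for large $n$
$$p_{-1}\le r_0\le V+\sum_iV_i\le V+\frac{3nW_4}{16}.$$
Since $\lambda W_4/4\le\Gamma/3$ for large $n$,
$$\frac{\lambda\,(Ep_j-p_{-1})}n\ge(\lambda-3\delta)W_{j'}-\frac\Gamma3+\frac{\lambda\,2^{qj}}{2(B+1)n}-o(1).\tag{C.4}$$

*Step 3. The likelihood.* The histogram $h_0$ maximizes the likelihood among the densities that are constant on the cubes of $\mathcal Q_0$. Hence $EH_0\ge n\int g\log g$. As $\Pi_{j+1}g=g$, (A.5) gives
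$$\frac{EH_{j+1}-EH_0}n\le\int g\log\Big(1+\frac{2^{q(j+1)}}{ng}\Big)\le\frac{V2^{q(j+1)}}n+CW_T+\delta\sum_iw_i(j-i)_+.$$
The masses were chosen so that
$$\delta\sum_iw_i(j-i)_+=\delta\sum_{i=4}^{j'-1}W_i+\delta(j-j')W_{j'}=\mu W_{j'}-\Gamma+\delta(j-j')W_{j'}.$$

Subtracting this bound from (C.4), we find that $n^{-1}\big[\lambda(Ep_j-p_{-1})-(EH_{j+1}-EH_0)\big]$ is at least
$$\big(\sqrt\lambda-3\log\lambda-C\big)W_{j'}+\frac{2\Gamma}3+\Big(\frac\lambda{2(B+1)}-2^qV\Big)\frac{2^{qj}}n-o(1).$$
For large $n$ this is at least $\Gamma/2=2C_0+2$. There are $O(\log n)$ levels to consider, and $\lambda n^{2/3}=o(n)$. By Lemma A.2, with probability tending to one they all satisfy
$$\lambda(p_j-p_{-1})>H_{j+1}-H_0+2C_0n.$$
The right side is positive by (A.2), so the inequality remains true with $\lambda_n\ge\lambda$ in place of $\lambda$. It is also at least $\ell_j-\ell_{-1}$, by (A.3). This proves (C.3).

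*Step 4. A single density.* Start from the uniform density on $(0,1]^q$ and apply the construction repeatedly, with sample sizes $n_1<n_2<\cdots$. This gives densities $g_1,g_2,\dots$. With $n_0=1$, choose $n_k\ge n_{k-1}^2$ so large that

- (C.3) has probability at least $1-1/k$ under $g_k$ at sample size $n_k$;
- the mass $\varepsilon_k$ moved at stage $k$ is at most $2^{-k-2}/n_{k-1}$.

The total mass moved is at most $1/4$, so the construction can always be continued. The $g_k$ converge in $L^1$ to a density $f\le1$, and $n_k\|f-g_k\|_1\to0$. Thus (C.3) also has probability tending to one under $f$, along $n_k$.

On this event, either $\hat\jmath\le7$ or $2^{q\hat\jmath}>Bm$. In the first case, Lemma A.4 bounds the $L^1$ error away from zero. In the second case, admissibility forces $m=n$, and the error is at least 1 by (C.1). ∎

### C.2 PROPOSITION

*If (4) fails, there is a bounded density for which $\|\hat f_n-f\|_1$ does not tend to zero in probability.*

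Proof. We first show that there is a constant $K$ such that, for every $\eta\in(0,1)$,
$$(1-\eta)\lambda_n-\log(M_n/n)\le K\quad\text{for infinitely many }n.\tag{C.5}$$
This is clear if some subsequence has $\lambda_n$ bounded and $M_n/n$ bounded away from zero. Otherwise, use the failure of (4) with $\eta/2$ to find a subsequence on which $(1-\eta/2)\lambda_n-\log(M_n/n)$ is bounded above. On it $M_n/n$ is bounded away from zero, so $\lambda_n\to\infty$, and (C.5) holds with $K=0$.

Put $\eta_k=2^{-k-q-2}$ and choose increasing $n_k\ge8^{k+2}$ that satisfy (C.5) with $\eta=\eta_k$. Let $v>0$ be a small constant, to be fixed below. Let $i_k$ be the largest level with $2^{qi_k}\le v\exp(-\lambda_{n_k})$. Take disjoint sets $G_1,G_2,\dots$ of finite measure, and let $f$ be constant on $G_k$ with mass $2^{-k}$. We choose $G_k$ so large that $f\le2^{qi_k}/n_k$ on it. Then $f\le v$.

Let $n=n_k$, and let $J$ be the largest level with $2^{qJ}\le Bvn$. By Lemma A.2, with probability tending to one,
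$$p_{i_k}\ge2^{-k-1}n-n^{2/3}\ge2^{-k-2}n,\qquad H_{J+1}\le n(\log v+C).$$
By (A.1), it follows that $p_j\ge2^{-q}p_{i_k}\ge\eta_kn$ for all $j\ge i_k$. By (A.2) and (A.3), $\ell_j\le n(\log v+C)$ for all $j\le J$. Hence, for $i_k\le j\le J$,
$$IC(j)\ge n\big(\eta_k\lambda_n+\log(1/v)-C\big).$$
The same bound holds for $j<i_k$, by the left inequality in (2).

At the largest admissible level, the right inequality in (2) and (C.5) give
$$IC\le n\big(\lambda_n-\log(M_n/n)+C\big)\le n(\eta_k\lambda_n+K+C).$$
If $\log(1/v)>K+2C$, we conclude that $\hat\jmath>J$ with probability tending to one along $n_k$. The error is then at least 1, by (C.1). ∎

### C.3 PROOF OF NECESSITY IN THEOREM 3.1

Suppose that $\hat f_n(x)\to f(x)$ in probability for almost all $x$. Since $(f-\hat f_n)_+\le f$, dominated convergence gives
$$E\|\hat f_n-f\|_1=2\int E(f-\hat f_n)_+\to0.$$
So each of the two kinds of convergence in Theorem 3.1 implies $L^1$ convergence in probability. If (iii) fails, Proposition C.1 or C.2 provides a bounded density for which both fail. ∎

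## D. PROOF OF THEOREM 4.1

(a) Here $ne^{(1-\eta)\lambda_n}=n^{(3-\eta)/2}$, so (4) holds for small $\eta$. Fix $j$ and put $R=n^{1/(2q)}$. Counting separately the cells that meet the ball of radius $R$ and the observations outside it,
$$Ep_j\le O(\sqrt n)+nP(|X|>R)=o(n/\log n).$$
By Lemma A.2, $\lambda_np_j/n\to0$ almost surely. Propositions B.1(b), B.2 and B.3 give, almost surely,
$$\hat\jmath\to\infty,\qquad2^{q\hat\jmath}=O\big(n/\sqrt{\log n}\big).$$
Lemma B.4 now applies.

(b) We have $m_n^{1/\lambda_n}\le e^2$, so (3) fails along the whole sequence. In the construction of Proposition C.1, place the unused cubes consecutively along the first coordinate axis. Since $\sum_iV_i=o(n)$, we can require that the cubes of stage $k$ lie in the ball of radius $n_k$. By (C.2), $\varepsilon_k\le C/\log n_k$. As $n_k\ge n_{k-1}^2$, for large $t$
$$P(|X|>t)\le\sum_{k:\,n_k>t}\varepsilon_k\le\frac{2C}{\log t}.$$
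The assertion about pointwise convergence follows from C.3.

(c) By (2), at the largest admissible level
$$IC\le-n\big((a-3/2)\log n-C\big).$$
Fix $A\ge1$ and let $J$ be the largest level with $2^{qJ}\le An$. For every $j\le J$, (A.2) and (A.3) give $IC(j)\ge-H_{J+1}-C_0n$.

We have $\Pi_{J+1}f\le2^qAn$ everywhere. For $\varepsilon>0$, the set where $\Pi_{J+1}f>n^\varepsilon$ has Lebesgue measure at most $n^{-\varepsilon}$, so its probability under $f$ tends to zero. By Lemma A.2, almost surely
$$H_{J+1}\le(\varepsilon+o(1))\,n\log n.$$
Taking $\varepsilon<a-3/2$, we conclude that $\hat\jmath>J$ for all large $n$.

As $A$ is arbitrary, $2^{q\hat\jmath}/n\to\infty$ almost surely. By (1), the Lebesgue measure of $\{\hat f_n>0\}$ tends to zero. Therefore $\|\hat f_n-f\|_1=2\int(f-\hat f_n)_+\to2$ almost surely. ∎
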